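# A Short Proof of Deterministic Reconstruction of Read-Once Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** A *preprocessed read-once formula* (PROF) is a tree of additions and multiplications whose leaves hold univariate polynomials in distinct variables. Shpilka and Volkovich proved that a PROF with $n$ variables and leaves of degree at most $d$ can be reconstructed from black-box access, deterministically and non-adaptively, in time $(nd)^{O(\log n)}$. Minahan and Volkovich reached polynomial time by improving the identity test that the algorithm calls.

We give a short, self-contained proof with running time $\mathrm{poly}(n,d)$. Once a PROF is centered at a justifying assignment, every gate takes the form $u+v+\lambda uv$. The scalars $\lambda$ can be read off restrictions to two variables, and associativity shows that any tree consistent with them computes the right polynomial.

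**Key words and phrases:** read-once formulas, reconstruction, justifying assignments, identity testing

## 1 Introduction

Suppose that a polynomial $P\in\mathbb F[x_1,\dots,x_n]$ is computed by an unknown circuit from a known class, and that we may evaluate $P$ at points of our choice. To *reconstruct* $P$ is to find a circuit for it in the same class. The algorithm is *non-adaptive* if all its query points are fixed in advance. A deterministic reconstruction algorithm must in particular recognize the zero polynomial, so it also solves black-box polynomial identity testing (PIT) for the class.

This paper concerns *read-once formulas* (ROFs), in which no variable occurs twice, and *preprocessed* ROFs (PROFs), in which a leaf may hold a univariate polynomial in place of a variable. Shpilka and Volkovich [8] gave the first deterministic subexponential-time reconstruction algorithm for these models. Our aim is a simpler proof of their theorem.

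### 1.1 Our results

Throughout, $n,d\ge1$, and running time counts field operations. Bit complexity is addressed in Section 5.2.

**Theorem 1.1.** *Let $\mathbb F$ be any field. Given black-box access to a PROF over $\mathbb F$ with $n$ variables and leaves of degree at most $d$, one can deterministically construct a PROF for the same polynomial in time $\mathrm{poly}(n,d)$. The queries form a fixed set of $O(n^6d^4)$ points. They lie in $\mathbb F^n$ if $|\mathbb F|>n^2d$. Otherwise they are taken over an extension field with more than $n^2d$ elements.*

This implies all three reconstruction theorems of [8], namely its Theorems 1.1, 1.2 and 1.3. The proof uses nothing beyond elementary facts about polynomials.

The same argument gives the reduction from read-once testing to PIT [8, Theorem 1.5]. We state explicitly the closure under substitution that is used tacitly there.

**Theorem 1.2.** *Let $\mathcal C$ be a class of $n$-variate circuits of size at most $s$ and degree at most $d$, closed under substituting constants for variables. Suppose that one can test deterministically in time $T$ whether*
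$$C_1+C_2+C_3C_4=0,\tag{1.1}$$
*whenever each $C_k$ has the form $\alpha C+\beta$ with $C\in\mathcal C$ and scalars $\alpha,\beta$, and $C_2,C_3,C_4$ are pairwise variable-disjoint. Then in deterministic time $\mathrm{poly}(n,d,s,T)$ one can decide whether a circuit in $\mathcal C$ is equivalent to a PROF, and find one if so. The algorithm is black-box if the test is. If $|\mathbb F|\le nd$, both are run over an extension field with more than $nd$ elements.*

### 1.2 Related work

Learning arithmetic ROFs from justifying assignments goes back to Hancock and Hellerstein [3] and to Bshouty, Hancock and Hellerstein [2]. The deterministic algorithm of [8] has two parts.

The first part finds a justifying assignment, using an identity test and a conversion procedure from [9]. Minahan and Volkovich [6] showed that a single copy of the generator of [9] already hits ROFs. Combined with [8], this gives polynomial-time reconstruction, so that running time is their result. Hu, van Melkebeek and Morgan [4] rewrote the generator as $x_i\mapsto z/(t-c_i)$ and reproved the hitting property from a description of its vanishing ideal.

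The second part recovers the formula from the assignment, and accounts for most of the length of the proof in [8]. It separates the preprocessing from an underlying ROF and computes the *gate-graph*, which records the pairs of variables that meet at a multiplication gate. It then treats sums and products by different procedures. Products require a factorization criterion based on commutators, and an induction showing that restrictions to three variables preserve this criterion [8, Lemmas 2.15 and 3.14–3.16]. The improvements in [4, 6] concern only the first part. Volkovich's later characterization of read-once polynomials [10] also uses commutators and three-variable restrictions.

Our contribution is to replace the second part by Lemmas 3.2 and 3.4. They need no partial derivatives, commutators or factorization, and no separate treatment of the preprocessing. They also show that restrictions to two variables suffice, a fact that we have not seen stated before.

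Several ingredients are borrowed.

- Lemma 4.1 is the hitting property of [6]. Its proof is essentially their argument, written in the coordinates of [4], where it becomes a remark about poles.
- Selecting the assignment that preserves the most variables, and verifying a candidate formula gate by gate, are ideas from [8].
- The operation $u+v+\lambda uv$ is the classical multiplicative formal group law. It also appears in Keeney's multiplicative utility functions [5].
- Our pair labels form a *symbolic ultrametric* in the sense of Böcker and Dress [1]. Recovering a tree from such labels is standard.

### 1.3 Techniques

Fix a point $\bar a$, and measure how $P$ changes when only some variables move away from $\bar a$. Suppose that moving the variables on one side of the top gate changes $P$ by $u$, and moving those on the other side changes it by $v$. For a suitable $\bar a$, moving both changes $P$ by $u+v+\lambda uv$, where $\lambda$ is a scalar. In the same way, every pair of variables receives a scalar $\lambda_{ij}$.

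The gate-graph retains only whether $\lambda_{ij}$ is zero, whereas we retain its value. For example, $x_1x_2x_3$ and $(x_1x_2+1)x_3$ have the same gate-graph. Over $\mathbb Q$, at $\bar a=(1,1,1)$, their labels $(\lambda_{12},\lambda_{13},\lambda_{23})$ are $(1,1,1)$ and $(1,\frac12,\frac12)$. The algorithm splits the variables along any cut whose crossing pairs share one label, and recurses.

### 1.4 Organization

Section 2 fixes notation, and Section 3 proves the two structural lemmas. Section 4 constructs a set that contains a justifying assignment. Sections 5 and 6 prove Theorems 1.1 and 1.2. Appendix A is needed only for small fields, to bring the coefficients of the output back into $\mathbb F$.

## 2 Preliminaries

All identities are between formal polynomials. We write $[n]=\{1,\dots,n\}$, and $\mathrm{var}(P)$ for the set of indices of the variables that occur in $P$. Given a point $\bar a\in\mathbb F^n$ and a set $S\subseteq[n]$, put
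$$P_S \triangleq P|_{x_j=a_j\text{ for all }j\notin S}\;-\;P(\bar a).$$
We abbreviate $P_{\{i\}}$ and $P_{\{i,j\}}$ to $P_i$ and $P_{ij}$. Directly from the definition,
$$P_\emptyset=0,\qquad P_{\mathrm{var}(P)}=P-P(\bar a),\qquad P_S(\bar a)=0,\qquad (P_S)_A=P_{S\cap A}.$$
To *restrict an identity to $A$* is to substitute $x_j=a_j$ for all $j\notin A$. This turns each $P_S$ into $P_{S\cap A}$.

**Definition 2.1.** The point $\bar a$ *justifies* $P$ if $P_i\ne0$ for every $i\in\mathrm{var}(P)$.

**Observation 2.2.** *If $\bar a$ justifies $P$ and $S\subseteq\mathrm{var}(P)$, then $\mathrm{var}(P_S)=S$ and $\bar a$ justifies $P_S$.*

Indeed, $\mathrm{var}(P_S)\subseteq S$, and $(P_S)_i=P_i\ne0$ for every $i\in S$.

**Definition 2.3.** For $\lambda\in\mathbb F$, let $u\oplus_\lambda v\triangleq u+v+\lambda uv$.

For fixed $\lambda$, this operation is commutative and has neutral element $0$. It is also associative, since both bracketings of three arguments equal $u+v+w+\lambda(uv+uw+vw)+\lambda^2uvw$.

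## 3 Our model

### 3.1 PROFs and PROPs

**Definition 3.1.** A *PROF* is a rooted binary tree. Each leaf holds a constant or a univariate polynomial $T_i(x_i)$ of degree at most $d$, and no variable occurs in two leaves. A gate whose children compute $g$ and $h$ computes either $\alpha(g+h)+\beta$ or $\alpha gh+\beta$, for scalars $\alpha,\beta$ attached to the gate. The polynomial computed at the root is a *preprocessed read-once polynomial* (PROP).

An affine map applied to the output of a node can be absorbed into that node. Since constant leaves are allowed, $P_S$ is therefore a PROP whenever $P$ is.

Call a PROF *reduced* if every node computes a non-constant polynomial. This forces $\alpha\ne0$ at every gate. Every non-constant PROP has a reduced PROF: a gate with a constant child is an affine function of its other child, and can be absorbed into it.

Two variable-disjoint PROFs can be joined by $\oplus_\lambda$ using a single gate, because $u\oplus_0v=u+v$ and
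$$u\oplus_\lambda v=\lambda\,(u+\lambda^{-1})(v+\lambda^{-1})-\lambda^{-1}\qquad(\lambda\ne0).\tag{3.1}$$

### 3.2 The pair labels of a PROP

In this subsection $P$ is a PROP and $\bar a$ justifies $P$. We first bring both kinds of gate to a common form.

**Lemma 3.2.** *Every $S\subseteq\mathrm{var}(P)$ with $|S|\ge2$ has a partition into non-empty sets $A,B$ such that $P_S=P_A\oplus_\mu P_B$ for some $\mu\in\mathbb F$.*

*Proof.* By Observation 2.2 we may replace $P$ by $P_S$, and so assume that $S=\mathrm{var}(P)$. Let $g,h$ be the inputs of the top gate of a reduced PROF for $P$. The sets $A=\mathrm{var}(g)$ and $B=\mathrm{var}(h)$ are non-empty and partition $S$. Put $u=g-g(\bar a)$ and $v=h-h(\bar a)$.

If $P=\alpha(g+h)+\beta$, then $P_S=\alpha u+\alpha v=P_A+P_B$, so $\mu=0$ works. If $P=\alpha gh+\beta$, then
$$P_A=\alpha h(\bar a)\,u,\qquad P_B=\alpha g(\bar a)\,v,\qquad P_S=P_A+P_B+\alpha uv .$$
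By Observation 2.2, $P_A$ and $P_B$ are non-zero. Hence $\alpha g(\bar a)h(\bar a)\neq0$, and we take $\mu$ to be its inverse. □

The case $|S|=2$ permits the following definition.

**Definition 3.3.** For distinct $i,j\in\mathrm{var}(P)$, the *label* $\lambda_{ij}=\lambda_{ji}$ is the scalar satisfying $P_{ij}=P_i\oplus_{\lambda_{ij}}P_j$. It is unique because $P_iP_j\ne0$.

The next lemma is the heart of the proof. It says that the labels identify exactly the ways in which $P$ can be split.

**Lemma 3.4 (Splitting Lemma).** *Let $L,R\subseteq\mathrm{var}(P)$ be disjoint and let $\lambda\in\mathbb F$. Then*
$$P_{L\cup R}=P_L\oplus_\lambda P_R\quad\Longleftrightarrow\quad\lambda_{ij}=\lambda\ \text{ for all } i\in L,\ j\in R .$$

*Proof.* ($\Rightarrow$) Restrict the identity to $\{i,j\}$.

($\Leftarrow$) We use induction on the size of $S=L\cup R$. The claim is trivial if $L$ or $R$ is empty. Otherwise, Lemma 3.2 gives a partition of $S$ into non-empty sets $A,B$ with
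$$P_S=P_A\oplus_\mu P_B.\tag{3.2}$$
Some $i\in L$ and $j\in R$ lie on different sides of $(A,B)$, since otherwise all of $S$ would lie on one side. For this pair, $\lambda_{ij}=\lambda$ by assumption, and $\lambda_{ij}=\mu$ by the first direction. Hence $\mu=\lambda$.

Write $\oplus$ for $\oplus_\lambda$. Apply the induction hypothesis inside $A$ and inside $B$, and then regroup:
$$\begin{aligned}P_S&=(P_{A\cap L}\oplus P_{A\cap R})\oplus(P_{B\cap L}\oplus P_{B\cap R})\\&=(P_{A\cap L}\oplus P_{B\cap L})\oplus(P_{A\cap R}\oplus P_{B\cap R}).\end{aligned}$$
Restricting (3.2) to $L$ and to $R$ shows that the last two brackets are $P_L$ and $P_R$. □

## 4 From PIT to justifying assignments

Assume that $|\mathbb F|>n^2d$. Fix distinct $c_1,\dots,c_n\in\mathbb F$ and a set $U\subseteq\mathbb F\setminus\{c_1,\dots,c_n\}$ of size $n(n-1)d+1$. This is possible because $n+n(n-1)d\le n^2d$. For a polynomial $f$, let
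$$\widehat f\triangleq f\Big(\frac z{t-c_1},\dots,\frac z{t-c_n}\Big)\in\mathbb F(t)[z].$$

**Lemma 4.1 (after [6, 4]).** *If $P$ is a non-constant PROP, then $\widehat P$ has positive degree in $z$.*

*Proof.* We use induction on a reduced PROF for $P$. The claim is clear at a leaf. It is preserved by products, since degrees add, and by affine maps with $\alpha\ne0$.

It remains to consider a sum $g+h$. Let $k\ge1$ be the degree of $\widehat g$, and let $r(t)\ne0$ and $q(t)$ be the coefficients of $z^k$ in $\widehat g$ and $\widehat h$. The function $r$ is a linear combination of products of $k$ factors $1/(t-c_i)$ with $i\in\mathrm{var}(g)$. It is non-zero and vanishes at infinity, so it is not a polynomial. Thus it has a pole at some $c_i$ with $i\in\mathrm{var}(g)$. Since $i\notin\mathrm{var}(h)$, the function $q$ has no pole there. Hence $r+q\ne0$. □

**Lemma 4.2.** *Every PROP $P$ is justified by some point of the set*
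$$\mathcal J\triangleq\Big\{\Big(\frac z{t-c_1},\dots,\frac z{t-c_n}\Big)\;:\;t,z\in U\Big\}.$$

*Proof.* We may assume that $P$ is non-constant. Take a reduced PROF for $P$, and let $D$ be the product of the polynomials computed at its non-root nodes. By Lemma 4.1, $\widehat D\ne0$.

Each leaf has depth at most $n-1$, so $D$ has degree at most $e=(n-1)d$ in each variable. Therefore $\widehat D\cdot\prod_i(t-c_i)^e$ is a non-zero polynomial of degree at most $ne<|U|$ in each of $t$ and $z$. It cannot vanish on all of $U\times U$, so $D(\bar a)\ne0$ for some $\bar a\in\mathcal J$.

Let $i\in\mathrm{var}(P)$, and substitute $x_j=a_j$ for all $j\ne i$. At each gate above the leaf $T_i(x_i)$, the other input becomes a non-zero constant. Each of these gates thus applies an invertible affine map. The root therefore still depends on $x_i$, which means that $P_i\ne0$. □

## 5 Reconstruction of a PROF

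Fix a set $W\subseteq\mathbb F$ of size $d+1$. Let $N(\bar a)$ be the set of points obtained from $\bar a$ by replacing at most two coordinates with elements of $W$. Its size is $O(n^2d^2)$.

### 5.1 Reconstruction from a justifying assignment

---

**Algorithm 1**

**Input:** A point $\bar a$ that justifies $P$, and the values of $P$ on $N(\bar a)$.

**Output:** A PROF for $P$.

1. Interpolate $P_1,\dots,P_n$, and let $V=\{i:P_i\ne0\}$. If $V=\emptyset$, return $P(\bar a)$.
2. For each $i\in V$, pick $w_i\in W$ with $P_i(w_i)\ne0$. For distinct $i,j\in V$, compute
$$\lambda_{ij}=\frac{P_{ij}(w_i,w_j)-P_i(w_i)-P_j(w_j)}{P_i(w_i)\,P_j(w_j)}.$$
3. Return $\mathsf{Build}(V)+P(\bar a)$.

**Procedure** $\mathsf{Build}(S)$

1. If $S=\{i\}$, return the leaf $P_i$.
2. Among the labels of pairs in $S$, find a value $\lambda$ for which the graph on $S$ with edge set $\{\{i,j\}:\lambda_{ij}\ne\lambda\}$ is disconnected.
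3. Let $L$ be one of its components and let $R=S\setminus L$. Return $\mathsf{Build}(L)\oplus_\lambda\mathsf{Build}(R)$.

---

**Lemma 5.1.** *If $P$ is a PROP and $\bar a$ justifies $P$, then Algorithm 1 returns a PROF for $P$ in time $\mathrm{poly}(n,d)$.*

*Proof.* Each $P_i$ has degree at most $d$, so it can be interpolated on $W$, and $w_i$ exists for $i\in V$. Since $\bar a$ justifies $P$, we have $V=\mathrm{var}(P)$, and Step 2 computes the labels of Definition 3.3.

We show by induction on $|S|$ that $\mathsf{Build}(S)$ returns a PROF for $P_S$ whose leaves use only variables in $S$. This is clear for $|S|=1$. For $|S|\ge2$, take $A,B,\mu$ from Lemma 3.2. By Lemma 3.4, all pairs between $A$ and $B$ have label $\mu$, so the search for $\lambda$ succeeds.

Whichever $\lambda$ and $L$ are chosen, all pairs between $L$ and $R$ have label $\lambda$. Lemma 3.4 then gives $P_S=P_L\oplus_\lambda P_R$, and by (3.1) the returned formula is a PROF. In particular, the final output computes $P_V+P(\bar a)=P$.

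There are fewer than $2n$ calls to $\mathsf{Build}$, and each makes at most $n^2$ connectivity tests. □

### 5.2 Reconstruction of a general PROF

*Proof of Theorem 1.1.* Suppose first that $|\mathbb F|>n^2d$. Query $P$ on $\bigcup_{\bar a\in\mathcal J}N(\bar a)$. This set does not depend on $P$, and it has $O(n^6d^4)$ points because $|\mathcal J|\le n^4d^2$.

For each $\bar a\in\mathcal J$, compute the set $\{i:P_i\ne0\}$ by interpolation. This set is contained in $\mathrm{var}(P)$, with equality exactly when $\bar a$ justifies $P$. By Lemma 4.2, any $\bar a$ that maximizes its size justifies $P$. Run Algorithm 1 with such a point and apply Lemma 5.1.

If $|\mathbb F|\le n^2d$, do the same over an extension field $\mathbb K$ with $n^2d<|\mathbb K|\le(n^2d)^2$, which can be found by exhaustive search. The result is a PROF for $P$ over $\mathbb K$, and Lemma A.1 converts it to one over $\mathbb F$. □

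The bit complexity is also polynomial. Over finite fields this is immediate. Over $\mathbb Q$, take the $c_i$ and the elements of $U$ and $W$ to be small integers. Every number that the algorithm computes from the query answers then arises by univariate interpolation and a bounded number of further operations.

## 6 Read-once testing

We follow the scheme of [8]: find a justifying assignment, reconstruct, and verify. The first step is the greedy procedure of [9].

*Proof of Theorem 1.2.* Let $P$ be the polynomial computed by the input circuit.

*Finding $\bar a$.* For each $i$, test the differences $P|_{x_i=w}-P|_{x_i=w'}$ for $w,w'\in W$. One of them is non-zero exactly when $i\in\mathrm{var}(P)$; in that case call it $D_i$. Now fix $x_1=a_1,\dots,x_n=a_n$ in turn, keeping every $D_i$ non-zero. At each step each $D_i$ excludes at most $d$ values, so trying $nd+1$ values suffices. All these tests have the form (1.1). At the end $D_i(\bar a)\ne0$ for all $i\in\mathrm{var}(P)$, so $\bar a$ justifies $P$.

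*Reconstructing and verifying.* Run Algorithm 1, and reject if some search for $\lambda$ fails. Otherwise, test the identity $P_S=P_L\oplus_\lambda P_R$ for each split made by $\mathsf{Build}$. This identity is equivalent to
$$P_S-P_L-P_R\cdot1=0\quad(\lambda=0),\qquad (1+\lambda P_S)-(1+\lambda P_L)(1+\lambda P_R)=0\quad(\lambda\ne0),$$
and both have the form (1.1). Accept, and output the formula, if all the identities hold.

If $P$ is a PROP, the proof of Lemma 5.1 shows that we accept. Conversely, if all the identities hold, then $\mathsf{Build}(S)$ computes $P_S$ by induction. Since $V=\mathrm{var}(P)$, the output is a PROF for $P$. If an extension field was used, apply Lemma A.1. In total we make $\mathrm{poly}(n,d)$ identity tests. □

## A Returning to the base field

**Lemma A.1.** *A PROF over an extension $\mathbb K\supseteq\mathbb F$ that computes a polynomial $P\in\mathbb F[\bar x]$ can be converted to a PROF for $P$ over $\mathbb F$ in time $\mathrm{poly}(n,d)$.*

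*Proof.* We may assume that $P$ is non-constant and that the formula is reduced. For non-constant $f$, let $f^*$ be $f-f(\bar0)$ divided by its lexicographically leading coefficient. Invertible affine maps applied to $f$ do not change $f^*$.

Let $f$ be computed at some node. Following the path to the root gives $P=Gf+H$, where $G\ne0$ and $H$ involve only variables outside $\mathrm{var}(f)$. View $P$ as a polynomial in those variables, and take the coefficient of a monomial that occurs in $G$. This coefficient lies in $\mathbb F[\bar x]$ and is an invertible affine function of $f$. Hence $f^*\in\mathbb F[\bar x]$.

If the node has children $g,h$, then $f^*=\alpha g^*+\beta h^*+\gamma g^*h^*$ for some $\alpha,\beta,\gamma\in\mathbb K$. The polynomials $g^*$, $h^*$ and $g^*h^*$ have leading coefficient $1$, and no two share a monomial. So $\alpha,\beta,\gamma$ are coefficients of $f^*$ and lie in $\mathbb F$. The expression for $f^*$ is read-once when $\gamma=0$. Otherwise it equals
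$$\gamma\,(g^*+\beta/\gamma)(h^*+\alpha/\gamma)-\alpha\beta/\gamma .$$

Working upward from the leaves, we obtain a PROF over $\mathbb F$ for $P^*$, and hence for $P$. To compute the scalars it suffices to track the constant term and the leading term at each node, and these are determined by the corresponding terms of its children. □
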